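\documentclass[aps,pre]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bulk}{\Sigma_{\mathrm{bulk}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tc}{\tilde{c}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\begin{document}
\title{Every outlier is local: spectra of sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predictions about spectral algorithms on sparse networks assume that an eigenvalue has one of two origins. Either it belongs to the spectrum of an unfolded, treelike version of the network, or its eigenvector can be read off from the neighborhood of each vertex. Here we prove that there is no third origin. Our network is an arbitrary graph of bounded degree together with a random matching of its half-edges, and our operator is any self-adjoint polynomial in the matching and in matrices supported on the graph. For networks built from finitely many types of pieces, including block models with prescribed bounded degrees, we determine the limit of the spectrum, the multiplicity of each outlier, and its eigenvectors. This extends the theorems of Friedman and of Bordenave and Collins to irregular and clustered networks, by an argument that uses no high moments. We deduce the spectral gap of random graphs with given degrees and of small-world networks, and the exact threshold at which symmetric local operators detect communities.
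\end{abstract}

\maketitle

Much of what we believe about spectral algorithms on sparse networks comes from calculations on trees. Krzakala et al.~\cite{redemption} rely on two such calculations. The first explains why the adjacency matrix and the Laplacian perform poorly: an unusual neighborhood carries a localized eigenvector, and these eigenvectors widen the bulk of the spectrum. The second explains why a better operator can succeed: summing the hidden labels at a large distance from each vertex gives an approximate eigenvector, whose eigenvalue can lie outside the bulk. Both calculations produce eigenvalues. Neither shows that there are no others, which is what an algorithm needs.

This has been shown in two kinds of situations. For graphs with independent edges it is known for particular operators, such as path-counting matrices~\cite{massoulie}, the non-backtracking matrix~\cite{blm,glm,stephan-massoulie} and the Bethe Hessian~\cite{stephan-zhu,dong-mckenzie}; a local description of the second non-backtracking eigenvector is given in~\cite{hopkins}. For random regular graphs it is Friedman's theorem~\cite{friedman}. Bordenave and Collins~\cite{bordenave-collins} extended that theorem to all polynomials in random permutations, and hence to random lifts. This property is called strong convergence, and it now has a short proof~\cite{cgtv} and versions for biregular graphs, zig-zag products and regular block models~\cite{brito,dogon-maor,regular-block}. In this second group of models the large neighborhoods of a vertex have one of finitely many shapes. To our knowledge, no such theorem has appeared for a general irregular degree sequence, or for random edges added to an arbitrary graph. Deterministic matrices can be combined with Gaussian or Haar unitary ones~\cite{male,collins-male}, but the corresponding general results for permutations concern the density of eigenvalues~\cite{au}.

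Here we prove that the two tree calculations account for the whole spectrum, for every self-adjoint local operator and for random edges added to any graph of bounded degree. The graph may contain cliques, a lattice, or a hidden partition. We give three applications. The second eigenvalue of the random walk on a random graph with given bounded degrees tends to $2\sqrt{d_0-1}/d_0$, where $d_0 \ge 3$ is the smallest degree. The second eigenvalue of a torus with a random matching tends to the spectral radius of a free product. Finally, for any bounded degree distribution, some symmetric local operator has a community-correlated outlier exactly above the threshold predicted in~\cite{redemption}.

The proof has three steps. We compare the network with one of twice its size, and find that the expected number of outliers is bounded. We then observe that a bounded number of outliers forces their eigenspace to be insensitive to rewiring. Finally we use this insensitivity to transplant the eigenvectors to the tree. Several ingredients are borrowed. Interpolating between one system and two copies comes from spin glass theory~\cite{guerra,salez}, and bounding outliers by a trace estimate with bounded error comes from~\cite{haagerup-thorbjornsen,cgtv}. The principle that bounded influence forces locality is Friedgut's~\cite{friedgut}, and switching the boundary of a ball is central to~\cite{bhy}. Their combination appears to be new.

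\section{Local Operators and Sparse Networks}

Let $X$ be a set of $n$ \emph{sites}. A \emph{background} consists of a graph $\Gamma$ on $X$ with degrees at most $\Delta$, matrices $A_1,\ldots,A_p$ indexed by $X$, and disjoint \emph{classes} $X_c \subseteq X$. The entries of the $A_i$ have modulus at most $\Delta$, and vanish except on the diagonal and on the edges of $\Gamma$. Each class has at least $\alpha n$ sites. The classes come in pairs $X_c, X_{\bar c}$ of equal size, and a class of even size may be paired with itself.

Let $M$ be a uniformly random matching that joins the sites of each $X_c$ to those of $X_{\bar c}$. Sites in no class stay unmatched. We write $Mx$ for the partner of $x$, and also use $M$ for the adjacency matrix of the matching. Our network is the multigraph $\Gamma \cup M$. A \emph{local operator} is a matrix
\begin{equation}
H = P(A_1,\ldots,A_p,A_1^*,\ldots,A_p^*,M) \, ,
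\end{equation}
where $P$ is a self-adjoint noncommutative polynomial of degree $\ell \ge 1$. Throughout, $P$, $\Delta$ and $\alpha$ are fixed as $n \to \infty$. In particular $\|H\|$ is bounded.

For example, let the sites be the half-edges of a prescribed degree sequence, and let $\Gamma$ join the half-edges at each vertex in a clique. With a single class, $M$ is the configuration model. Put $K_{xy}=1$ if $y$ is the first half-edge at the vertex of $x$, and $K_{xy}=0$ otherwise. Up to rows and columns of zeros, the adjacency matrix is $K^T M K$ and the degree matrix is $K^T K$. Hence the Laplacian, its normalized and regularized versions, and the Bethe Hessian are all local operators. We obtain a block model by letting the class of a half-edge record its own group and the group it points to. Finer classes prescribe the neighborhoods of the vertices up to any fixed depth~\cite{bordenave-caputo}. Alternatively, the sites can be the vertices of any given graph, to which $M$ adds shortcuts.

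We will often rewire the network. If $y$ and $z$ are in the same class and $\tau$ is the transposition $(y\,z)$, the matching $\tau M \tau$ exchanges their partners. We call this a \emph{switch}. We write $M_y$ for the result of switching $y$ with a uniformly random site of its class.

\section{The Rerooting Operator}

We unfold the network as follows. Start with one copy of the background. For each site of class $c$ in it, take a new copy, choose a site of class $\bar c$ there, and join the two sites by a \emph{link}. The chosen site is the \emph{entry} of the new copy. Repeat this forever in each new copy, at all the sites of its classes except the entry. The result $T$ is a tree of copies, similar to the quasi-trees of~\cite{hermon}. The \emph{name} of a site of $T$ is the site of $X$ that it copies.

Let the $A_i$ act within each copy, and let $M$ act along the links. Then $P$ defines a bounded self-adjoint operator $H_T$ on $\ell^2(T)$. The first source of eigenvalues is
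\begin{equation}
\bulk = \overline{\bigcup_T \spec H_T} \, ,
\end{equation}
where the union is over all choices of the entries.

Now choose a root $o$ uniformly in the first copy, and choose all the entries independently and uniformly in their classes. Call this probability space $\Omega$. The second source of eigenvalues is the \emph{rerooting operator} on $L^2(\Omega)$,
\begin{equation}
(\bH f)(T,o) = \sum_{o'} H_T(o,o') \, f(T,o') \, .
\end{equation}
The root is independent of the rest of $T$, and moving it across its link preserves the measure because $|X_c|=|X_{\bar c}|$. Thus $(T,o)$ is unimodular~\cite{aldous-lyons}, and $\bH$ is bounded and self-adjoint. We say that $f$ has \emph{radius} $R$ if it depends only on the ball of radius $R$ around $o$, including the names of its sites.

A matching $M$ has its own unfolding $T(M)$, in which a site named $y$ is always linked to one named $My$. This is a covering of $\Gamma \cup M$. A function of finite radius therefore gives a vector $f^M_x = f(T(M),x)$, and $H f^M = (\bH f)^M$. The approximate eigenvectors of~\cite{redemption} are of this form. Our main result is that nothing else occurs.

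\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$, the expected number of eigenvalues of $H$ at distance more than $\varepsilon$ from $\bulk \cup \spec \bH$ tends to zero as $n \to \infty$, uniformly over all backgrounds.
\end{theorem}

For a general background this is only an inclusion, since $\bulk$ also counts arrangements that are too rare to appear. It becomes an equality when the background has \emph{finite type}. By this we mean that it is a disjoint union of \emph{gadgets} from a fixed finite list, with $(p_j+o(1))n$ gadgets of type $j$ and all $p_j>0$. A gadget is a finite connected graph with numbered sites, together with its blocks of the $A_i$ and the classes of its sites.

In this case $\bulk$ does not depend on $n$ once $n$ is large. If we keep only the component of the root and forget the names, then $(T,o)$ converges to a multitype branching process of gadgets. Let $\Omega_\infty$ be its probability space, and let $\bH_\infty$ be its rerooting operator. Write $f^{(R)}$ for the conditional expectation of $f \in L^2(\Omega_\infty)$ given the ball of radius $R$.

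\begin{theorem}
\label{thm:finite}
For backgrounds of finite type, $\spec H$ converges in probability, in Hausdorff distance, to $\bulk \cup \spec \bH_\infty$.

Each \emph{outlier} $\lambda \in \spec \bH_\infty \setminus \bulk$ is an isolated eigenvalue of $\bH_\infty$ of finite multiplicity $m$. With high probability, $H$ has exactly $m$ eigenvalues in any sufficiently small fixed interval around $\lambda$. Let $\Pi$ be the projection on their eigenvectors, let $f_1,\ldots,f_m$ be an orthonormal basis of $\ker(\bH_\infty-\lambda)$, and put $v_i = n^{-1/2} (f_i^{(R)})^M$. Then $\| \Pi - \sum_i v_i v_i^* \| \to 0$ in probability as $n \to \infty$ and then $R \to \infty$.
\end{theorem}

For a random lift, the gadgets are the vertices of the base graph and the classes are its half-edges. Then $\Omega_\infty$ is finite and $\bH_\infty$ is the operator on the base graph, so we recover the result of~\cite{bordenave-collins} that the new eigenvalues lie near the spectrum of the universal cover.

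We prove the two theorems in the next four sections. We write $\cN(\lambda,\theta)$ for the number of eigenvalues of $H$ in $[\lambda-\theta,\lambda+\theta]$, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes constants that do not depend on $n$ or on the background.

\section{Counting Outliers by Doubling the Network}

We first compare traces, with an error that does not grow with $n$. We begin with operators that are linear in $M$. Sparsity plays no role in this step.

\begin{proposition}
\label{prop:trace}
Let $L = A + \beta \otimes M$ on $\CC^k \otimes \CC^X$, where $A$ and $\beta$ are deterministic Hermitian matrices of norm at most $\Lambda$. For every smooth compactly supported $h$,
\[
\big| \Exp \tr h(L) - n \, \Exp \tr h(L_T)_{oo} \big| \le C(h,k,\alpha,\Lambda) \, .
\]
\end{proposition}

\begin{pf}
Let $z$ lie in a fixed bounded set, with $\eta = \im z \in (0,1]$. Write $u \lesssim v$ for $|u| \le C \eta^{-C} v$. Put $G=(L-z)^{-1}$ and $\gamma(X) = \Exp \tr G$. Let $2X$ consist of two disjoint \emph{halves}, each a copy of $X$ with its matrix $A$, and merge their corresponding classes. We claim that
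\begin{equation}
\label{eq:double}
\gamma(2X) - 2\gamma(X) \lesssim 1 \, .
\end{equation}

Doubling does not change $k$, $\alpha$ or $\Lambda$, so~\eqref{eq:double} gives $2^{-j}\gamma(2^j X) - \gamma(X) \lesssim 1$ uniformly in $j$. Let $j \to \infty$ with $n$ fixed. Any bounded number of matching edges explored from a random site then lead to new copies, at uniform entries, with probability tending to one. Approximating the resolvent by polynomials, we get $2^{-j}\gamma(2^j X) \to n \, \Exp \tr (L_T-z)^{-1}_{oo}$. The Helffer--Sj\"ostrand formula~\cite{davies} writes $h(L)$ as an integral of $(L-z)^{-1}$ over a bounded region, against a weight that vanishes faster than any power of $|\im z|$. So the proposition follows from~\eqref{eq:double}.

\emph{Interpolation.} Call a site of $2X$ \emph{internal} if it is matched within its own half. Let $m_c$ be the number of sites of class $c$ in the first half that are not internal. Then $m_c=m_{\bar c}$, and the second half has the same counts. The group $\mathfrak{S}$ of permutations preserving classes and halves acts transitively on the matchings with given counts $m=(m_c)$. Let $\Exp_m$ be the uniform average over these matchings, so that $\Exp_0 \tr G = 2\gamma(X)$.

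By Chebyshev's inequality, a uniform matching of $2X$ has $m_c \le \frac34 |X_c|$ for all $c$ with probability $1-O(1/n)$, and always $\tr G \lesssim n$. It is therefore enough to show that, in this range, raising one count $m_c=m_{\bar c}$ to its next possible value changes $\Exp_m \tr G$ by $\lesssim 1/n$.

For $a,b$ of class $c$, let $\Phi(a,b)=\Phi(b,a)$ be the change in $\tr G$ caused by switching $a$ and $b$. Let $w_i$ be the uniform distribution on the internal sites of class $c$ in half $i$. Switching $a \sim w_1$ with $b \sim w_2$ gives a uniform matching with the next count, since the law of the result is invariant under $\mathfrak{S}$. For the same reason, switching two independent samples from the same $w_i$ does not change the law at all. With $w=w_1-w_2$, the increment we want is thus
\begin{equation}
\label{eq:quadratic}
-\tfrac12 \, \Exp_m \sum_{a,b} w(a) w(b) \, \Phi(a,b) \, , \qquad \text{where } |w(a)| \le C/n \, .
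\end{equation}
The pairs with $b \in \{a,Ma\}$ have total weight $O(1/n)$, and we may include or omit them in each of the sums below.

\emph{Expansion.} Let $Z$ and $Z'$ be the restrictions of $G$ and $G^2$ to the sites $a,Ma,b,Mb$. The switch adds to $L$ a fixed Hermitian matrix $V$ on these sites. By the resolvent identity,
\[
\Phi(a,b) = -\tr \big( W(Z) Z' \big) \, , \qquad W(Z) = V(1+ZV)^{-1} \, .
\]
We have $\|Z\| \le 1/\eta$, and $\im Z \ge \eta/C$ because $\im G = \eta G G^*$. For any matrix obeying bounds of this form, $\|Z^{-1}\| \le C/\eta$ and $-\im Z^{-1} \ge \eta^3/C$. Since $1+ZV = Z(Z^{-1}+V)$, this gives $\|W(Z)\| \lesssim 1$.

Write $Z=Z_0+Z_1$ and $Z'=Z_0'+Z_1'$, where $Z_0$ and $Z_0'$ consist of the two diagonal blocks, on $\{a,Ma\}$ and on $\{b,Mb\}$. The matrix $Z_0$ obeys the same bounds as $Z$. Put $W_0=W(Z_0)$. Using $W(Z)=W_0-W(Z)Z_1W_0$ twice, we get
\begin{equation}
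\label{eq:expand}
\Phi(a,b) + \tr (W_0 Z_0') + \tr (W_0 Z_1') - \tr (W_0 Z_1 W_0 Z_0') \lesssim \|Z_1\|_F^2 + \|Z_1'\|_F^2 \, .
\end{equation}
The right side contributes $\lesssim n^{-2}(\|G\|_F^2+\|G^2\|_F^2) \lesssim 1/n$ to~\eqref{eq:quadratic}.

Let $\xi_a$ list the real and imaginary parts of the blocks of $G$ and $G^2$ on $\{a,Ma\}$. The three traces in~\eqref{eq:expand} are sums of boundedly many terms $\varphi(\xi_a,\xi_b) Y_{ab}$. Here $Y_{ab}$ is either $1$ or a specified entry of $Z_1$ or $Z_1'$, and $\varphi$ is a rational function. By our bound on $W$, each derivative of $\varphi$ is $\lesssim 1$ within distance $\eta/C$ of the possible arguments. After a smooth cutoff, Fourier inversion gives
\[
\varphi(\xi,\xi') = \int \hat\varphi(s,s') \, \e^{i s \cdot \xi} \, \e^{i s' \cdot \xi'} \, ds \, ds' \, , \qquad
\int |\hat\varphi(s,s')| \, (1+|s|)(1+|s'|) \, ds \, ds' \lesssim 1 \, .
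\]
If $Y_{ab}$ is an entry of $Z_1$ or $Z_1'$, then $(Y_{ab})$ is a submatrix of $G$, $G^2$ or their transposes. Its norm is $\lesssim 1$, and the vectors $w(a)\e^{i s \cdot \xi_a}$ have squared norm $O(1/n)$. Such a term contributes $\lesssim 1/n$.

\emph{Concentration.} For the terms with $Y_{ab}=1$, by Cauchy--Schwarz it suffices to show that
\begin{equation}
\label{eq:variance}
\Exp_m \Big| \sum_a w(a) \, \e^{i s \cdot \xi_a} \Big|^2 \lesssim \frac{(1+|s|)^2}{n} \, .
\end{equation}
The sum has mean zero, because exchanging the halves reverses its sign. A transposition in $\mathfrak{S}$ changes the partners of at most four sites. It changes $G$ and $G^2$ by matrices of bounded rank, whose trace norms are therefore $\lesssim 1$. The trace norms of disjoint diagonal blocks add up to at most that of the whole matrix. So the sum in~\eqref{eq:variance} changes by $\lesssim (1+|s|)/n$.

A uniform element of $\mathfrak{S}$ is a product of $O(n)$ independent random transpositions, as in the usual shuffle. Changing one factor multiplies the product by at most two transpositions. Applying this element to a fixed matching, we obtain~\eqref{eq:variance} from the Efron--Stein inequality.
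\end{pf}

\begin{lemma}
\label{lem:count}
If $\dist(\lambda,\bulk) \ge 2\varepsilon$, then $\Exp \, \cN(\lambda,\varepsilon) \le C(\varepsilon)$.
\end{lemma}

\begin{pf}
We use the self-adjoint linearization of~\cite{anderson}. It gives a row $u$ and a self-adjoint matrix $Y$, whose entries are polynomials of degree at most one, such that $Y^{-1}$ has polynomial entries and $P=-uY^{-1}u^*$. We may assume that $\lambda$ is bounded. For $|t-\lambda| \le \varepsilon$, put
\[
L = \begin{pmatrix} -t & u \\ u^* & Y \end{pmatrix} \, .
\]
This has the form required by Proposition~\ref{prop:trace}. Its Schur complement is $P-t$, so there is a constant $\theta>0$ with $\|L_T^{-1}\| \le 1/(2\theta)$ for every $T$. Take $h \ge 0$ equal to $1$ on $[-\theta,\theta]$ and supported in $(-2\theta,2\theta)$. Then $h(L_T)=0$, so the expected number of eigenvalues of $L$ in $[-\theta,\theta]$ is bounded.

The matrix $L$ maps $(\phi,-Y^{-1}u^*\phi)$ to $((H-t)\phi,0)$. By the min-max principle, $\cN(t,\theta)$ is at most this number of eigenvalues. Boundedly many such intervals cover $[\lambda-\varepsilon,\lambda+\varepsilon]$.
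\end{pf}

\section{Stability of the Outlying Eigenvectors}

In this section and the next, we fix $0<\theta \le \varepsilon$, and take a bounded $\lambda$, which may depend on $n$, with
\begin{equation}
\label{eq:gap}
\dist(\lambda,\bulk) \ge 4\varepsilon \, .
\end{equation}
Let $h$ equal $1$ within $\theta/2$ of $\lambda$, vanish beyond distance $\theta$, and be linear in between. We study the matrix $\Psi=h(H)$, with rows $\Psi_x$, as a function of $M$. It satisfies
\begin{equation}
\label{eq:Psi}
\|\Psi\| \le 1 \, , \qquad \|(H-\lambda)\Psi\|_F \le \theta \|\Psi\|_F \, , \qquad
\cN(\lambda,\theta/2) \le \|\Psi\|_F^2 \le \cN(\lambda,\theta) \, .
\end{equation}
We first show that no single site carries much of it.

\begin{lemma}
\label{lem:deloc}
For every $\delta>0$, $\sum_x \Pr[\|\Psi_x\| > \delta] \to 0$.
\end{lemma}

\begin{pf}
Let $B$ be the ball of a fixed radius $R$ around $x$ in $\Gamma \cup M$, as an induced subgraph. Suppose that it has $j$ matching edges, and that removing them leaves $b$ components. We call $j-b+1$ its \emph{excess}. There are $O(n^{b-1})$ possible balls with these parameters, and each occurs with probability $O(n^{-j})$. So the excess is at least two with probability $O(n^{-2})$. It remains to show that $\|\Psi_x\| \le \delta$ when the excess is at most one and $R$ is large.

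Let $\phi$ be supported within distance $R-1$ of $x$. The covering $T(M)$ is regular, and its deck group is the free group on the matching edges. A component of the preimage of $B$ covers $B$ with a deck group whose rank is at most the excess. This group is therefore trivial or $\ZZ$.

Lift $\phi$ to that component. Then $H_{T(M)}-\lambda$ maps the lift of $\phi$ to the lift of $(H-\lambda)\phi$. If the group is $\ZZ$, restrict the lift to many consecutive periods; the error at the two ends stays bounded as their number grows. In both cases~\eqref{eq:gap} gives
\[
\|(H-\lambda)\phi\| \ge 4\varepsilon \|\phi\| \, .
\]
Given $\delta'>0$, for large $R$ there is a polynomial $g$ of degree less than $R$ with $\|g(H)-\Psi\| \le \delta'$. Let $\phi$ be column $x$ of $g(H)$. Then $4\varepsilon(\|\Psi_x\|-\delta') \le \theta\|\Psi_x\| + C\delta'$, and we take $\delta'$ small.
\end{pf}

Next we show that the effect of a switch on $\Psi$, summed over all the places where it can be made, is bounded.

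\begin{lemma}
\label{lem:influence}
$\sum_y \Exp \|\Psi(M_y)-\Psi(M)\|_F^2 \le C$, where $y$ ranges over the matched sites.
\end{lemma}

\begin{pf}
Let $H'$ be the operator after switching $y$ and $z$, and put $V=H'-H$. Let $(t_i,u_i)$ and $(t_j',u_j')$ be the eigenpairs of $H$ and $H'$. Let $\Pi$ and $\Pi'$ be their spectral projections on $[\lambda-\theta,\lambda+\theta]$. We have $(t_j'-t_i)\inner{u_i}{u_j'} = \inner{u_i}{Vu_j'}$, and $h(t_j')-h(t_i)$ vanishes unless one of the two eigenvalues lies in this interval. Hence
\[
\|h(H')-h(H)\|_F^2 = \sum_{i,j} |h(t_j')-h(t_i)|^2 \, |\inner{u_i}{u_j'}|^2
\le \frac{4}{\theta^2} \big( \|V\Pi\|_F^2 + \|V\Pi'\|_F^2 \big) \, .
\]
The matrix $V$ has bounded norm, and is supported on the sites within distance $\ell+1$ of $y$ or $z$. So $\|V\Pi\|_F^2$ is at most $C$ times the sum of $\Pi_{xx}$ over these sites. Summing over $y$ and averaging over $z$ gives at most $C \tr \Pi$, whose expectation is bounded by Lemma~\ref{lem:count}. The term with $\Pi'$ has the same expectation, because a switch is a measure-preserving involution.
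\end{pf}

By Lemma~\ref{lem:deloc} we can choose $\delta_n \to 0$ so slowly that $\sum_x \Pr[\|\Psi_x\|>\delta_n] \to 0$. Let $\psi$ be obtained from $\Psi$ by projecting each row on the ball of radius $\delta_n$. This projection does not increase distances, so
\begin{equation}
\label{eq:psi}
\|\psi_x\| \le \delta_n \, , \qquad \Exp \|\psi-\Psi\|_F^2 \to 0 \, , \qquad
\sum_y \Exp \|\psi(M_y)-\psi(M)\|_F^2 \le C \, .
\end{equation}
Sorting the last sum by distance in $\Gamma \cup M$ gives
\begin{equation}
\label{eq:layers}
\sum_{r \ge 0} I_r \le C \, , \qquad \text{where} \quad
I_r = \Exp \sum_{x,y \,:\, \dist(x,y)=r} \|\psi_x(M_y)-\psi_x(M)\|^2 \, .
\end{equation}

\section{Transplanting Eigenvectors to the Tree}

According to~\eqref{eq:layers}, there is a bounded distance at which rewiring hardly affects $\psi$. We will cut the network at that distance and turn $\psi$ into an approximate eigenfunction of $\bH$. The following statement covers both the absence of eigenvalues and their multiplicity.

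\begin{proposition}
\label{prop:key}
Assume~\eqref{eq:gap}, and fix $m \ge 0$. Suppose that for each fixed $R$ there are functions $g_1,\ldots,g_m$ of radius $R$, bounded uniformly in $n$ and with $\|g_i\| \le 1+o(1)$, such that uniformly over $f$ of radius $R$,
\begin{equation}
\label{eq:hyp}
(1-o(1)) \, \|f\|^2 \le \sum_{i=1}^m |\inner{g_i}{f}|^2 + \frac{\|(\bH-\lambda)f\|^2}{(4\varepsilon)^2} \, .
\end{equation}
Then $\limsup_{n} \Exp \, \cN(\lambda,\theta/2) \le m \big/ \big(1-(\theta/4\varepsilon)^2\big)$.
\end{proposition}

\begin{pf}
\emph{Planting.} Take $(T,o)$ independent of $M$, and let $x$ be the name of $o$. Let $S$ be a bounded set of links found by exploring $T$ to a bounded distance from $o$. This means that the links found so far determine the sites whose links are revealed next. We identify each link with the pair of names of its ends.

Each new entry is uniform in a set of size at least $\alpha n$. So with probability $1-O(1/n)$ the pairs in $S$ are disjoint, and $M$ matches none of their sites to each other. In that case define $M^S$ by replacing $\{y,My\}$ and $\{y',My'\}$ with $\{y,y'\}$ and $\{My,My'\}$, for each $\{y,y'\} \in S$. Otherwise put $M^S=M$.

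Every integrand below is $O(n\delta_n^2)$ by~\eqref{eq:psi}. An event of probability $O(1/n)$, or a change of $O(1/n)$ in total variation, therefore costs only $o(1)$. Up to such errors, the following statements hold.
\begin{itemize}
\item[(a)] Given $x$ and $S$, the matching $M^S$ is uniform among those that contain $S$, by symmetry. The probability of finding a given $S$ in $T$ equals the probability that a uniform matching contains it, up to a factor $1+O(1/n)$. Hence $M^S$ is uniform and independent of $x$, and $S$ is what the same exploration finds in $\Gamma \cup M^S$. Distances in the explored region agree with those in $T$.
\item[(b)] Suppose that the next step reveals the links at a set $Y$ of sites, enlarging $S$ to $S'$. Then $M^{S'}=\tau M^S \tau$ with $\tau=\prod_{y \in Y}(y\,z_y)$, where $z_y$ is the partner in $M^S$ of the entry linked to $y$. Given $S$ and $M^S$, the $z_y$ are independent and uniform in their classes. They are distinct, and they avoid $Y$ and the sites of $S$.
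\end{itemize}

Let $S_R(o)$ be the set of links with an end at distance less than $R$ from $o$. For fixed $R \ge 2\ell$, define
\begin{equation}
F(T,o) = \sqrt{n} \; \psi_x\big(M^{S_R(o)}\big) \, .
\end{equation}
This is a function of radius $R$, with values in the Hilbert space of square-integrable row vectors depending on $M$. Rerooting leaves $M$ unchanged, so~\eqref{eq:hyp} applies to $F$ coordinate by coordinate. Put $\zeta=\Exp\|\Psi\|_F^2$, which is bounded by Lemma~\ref{lem:count}. By (a),
\begin{equation}
\label{eq:norm}
\|F\|^2 = \zeta+o(1) \, .
\end{equation}

\emph{The eigenvalue equation.} We show that, with $C$ independent of $R$,
\begin{equation}
\label{eq:residual}
\|(\bH-\lambda)F\| \le \theta\sqrt{\zeta} + C \Big( \sum_{r=R}^{R+2\ell-1} I_r \Big)^{1/2} + o(1) \, .
\end{equation}
The value of $(\bH-\lambda)F$ at $o$ is a combination, with bounded coefficients, of the vectors $\sqrt{n}\,\psi_{x'}(M^{S_R(o')})$. Here $o'$ is within distance $\ell$ of $o$, and $x'$ is its name. If we replace all these matchings by $N=M^{S_{R+\ell}(o)}$, we obtain $\sqrt{n}$ times row $x$ of $(H-\lambda)\psi$, evaluated at $N$. By (a), \eqref{eq:Psi} and~\eqref{eq:psi}, this has norm at most $\theta\sqrt{\zeta}+o(1)$.

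To bound the cost of the replacement, put $S^r=S_r(o') \cap S_{R+\ell}(o)$. Then $S^R=S_R(o')$ and $S^{R+2\ell}=S_{R+\ell}(o)$. All these sets contain $S_\ell(o)$, and so determine the possible $o'$. Every link is a bridge of $T$, and outside $S_\ell(o)$ its end nearer to $o$ is also its end nearer to $o'$. Consequently $S^{r+1}$ is obtained by revealing the links at a set $Y$ that is determined by $S^r$, and whose sites are at distance $r$ from $o'$.

Fix $S^r$ and the sites $z_y$ in (b). The switches $(y\,z_y)$ act as commuting unitary involutions $U_y$ on functions of a uniform matching containing $S^r$. For any such family,
\begin{equation}
\label{eq:enflo}
\Big\| \phi - \prod_y U_y \, \phi \Big\|^2 \le \sum_y \|\phi - U_y\phi\|^2 \, .
\end{equation}
This form of Enflo's inequality~\cite{enflo} holds because, on a joint eigenspace, the product can equal $-1$ only if some factor does. Note that it loses no factor of $|Y|$. It bounds the mean square change of $\psi_{x'}$ between $S^r$ and $S^{r+1}$ by the sum of the mean square effects of single random switches at the sites of $Y$.

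Now average over $S^r$ using (a), and sum over $x$ and $o'$. Each $x'$ is within distance $\ell$ of at most $C$ sites $x$, so
\[
n \, \Exp \sum_{o'} \big\| \psi_{x'}(M^{S^{r+1}}) - \psi_{x'}(M^{S^r}) \big\|^2 \le C I_r + o(1) \, .
\]
Adding the $2\ell$ steps proves~\eqref{eq:residual}.

\emph{Overlaps.} Next we show that for bounded $g$ of radius $R$,
\begin{equation}
\label{eq:overlap}
\|\inner{g}{F}\|^2 \le \|g\|^2 + o(1) \, .
\end{equation}
Take two independent samples from $\Omega$. Let their roots have names $x,x'$, let their sets $S_R$ be $S,S'$, and let the values of $g$ on them be $g,g'$. The left side of~\eqref{eq:overlap} equals
\begin{equation}
\label{eq:twopoint}
n \, \Exp \big\langle \bar g \, \psi_x(M^S) , \; \bar g' \, \psi_{x'}(M^{S'}) \big\rangle \, .
\end{equation}

We may replace both matchings by $M^{S \cup S'}$. To see this, plant the links of $S'$ in $M^S$ one at a time, working outward from $x'$. By (a) and (b), each step applies a random switch, within distance $R$ of $x'$, to a uniform matching independent of $x$ and $x'$. Since $x'$ is uniform, \eqref{eq:psi} gives
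\[
n \, \Exp \|\psi_x(M^{S \cup S'})-\psi_x(M^S)\|^2 = O(1/n)+o(1) \, .
\]
The same holds with the samples exchanged, and Cauchy--Schwarz justifies the replacement.

The matching $N=M^{S \cup S'}$ is uniform and independent of $x$ and $x'$, and $g,g'$ are the entries of $g^N$ at these sites. So~\eqref{eq:twopoint} equals $n^{-1} \Exp \|(g^N)^* \psi(N)\|^2+o(1)$. Replacing $\psi$ by $\Psi$ and using $\|\Psi\| \le 1$, we bound this by $n^{-1}\Exp\|g^N\|^2+o(1) = \|g\|^2+o(1)$.

\emph{Conclusion.} Given $R_0$, by~\eqref{eq:layers} there is an $R$ between $2\ell$ and $2\ell+R_0$ for which the sum in~\eqref{eq:residual} is at most $C/R_0$. Inserting~\eqref{eq:norm}, \eqref{eq:residual} and~\eqref{eq:overlap} in~\eqref{eq:hyp} gives
\[
\zeta \le m + (4\varepsilon)^{-2} \big( \theta\sqrt{\zeta} + C R_0^{-1/2} \big)^2 + o(1) \, .
\]
Let $n \to \infty$ and then $R_0 \to \infty$, and recall that $\Exp\,\cN(\lambda,\theta/2) \le \zeta$.
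\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Take any sequence of backgrounds. If $\lambda$ is at distance at least $4\varepsilon$ from $\bulk \cup \spec\bH$, then~\eqref{eq:hyp} holds with $m=0$. Hence $\Exp\,\cN(\lambda,\varepsilon/2) \to 0$. Since $\|H\|$ is bounded, boundedly many such intervals cover all the eigenvalues at distance at least $4\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows.
\end{pf}

\section{Finitely Many Types and Local Eigenvectors}

To reach the limiting operator we must forget the names of the sites. Names behave like independent labels, and such labels add nothing outside the bulk. This is well known on regular trees~\cite{lyons-nazarov,bsv}, and the same argument works here.

\begin{lemma}
\label{lem:labels}
Let $(T,o)$ be a unimodular tree of finite gadgets, with $\spec H_T \subseteq \bulk$. Give the gadgets independent labels, whose laws depend only on their types. If a square-integrable function $f$ of the labeled tree has finite radius and $\Exp[f \mid T,o]=0$, then $\|(\bH-\lambda)f\| \ge \dist(\lambda,\bulk) \, \|f\|$.
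\end{lemma}

\begin{pf}
For fixed $T$, take the orthogonal Hoeffding decomposition $f=\sum_S f_S$ with respect to the labels. Here $S$ ranges over nonempty finite unions of gadgets. For each $S$ and each value of the labels, $f_S(T,\cdot)$ is a finitely supported vector on $T$, and $(\bH f)_S(T,\cdot) = H_T f_S(T,\cdot)$.

Let $o$ send the mass $|f_S(T,o)|^2$ in equal parts to the $|S|$ sites of $S$. By unimodularity, the expected masses sent and received by the root agree, so
\[
\|f\|^2 = \Exp \sum_{S \ni o} \frac{1}{|S|} \, \|f_S(T,\cdot)\|_{\ell^2(T)}^2 \, .
\]
The same identity holds for $(\bH-\lambda)f$, and we compare the two term by term.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:finite}]
Put $\Sigma=\bulk \cup \spec\bH_\infty$. We use the standard fact that the frequency of each type of ball in $\Gamma \cup M$ converges in probability to its probability in $\Omega_\infty$~\cite{bordenave-caputo}.

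First, every point of $\Sigma$ is approached by eigenvalues. A point of $\bulk$ has a finitely supported approximate eigenvector on some tree of gadgets. The ball that carries it has positive probability, and so appears in the network. For $\bH_\infty$, note that if $f$ and $g$ have finite radius, then $n^{-1}\inner{f^M}{g^M} \to \inner{f}{g}$ and $Hf^M=(\bH_\infty f)^M$. These functions are dense. So if the spectral subspace of $\bH_\infty$ for an interval has dimension at least $m$, then with high probability $H$ has at least $m$ eigenvalues in any neighborhood of that interval.

By Lemma~\ref{lem:count}, this dimension is finite for closed intervals that avoid $\bulk$. Thus each outlier is isolated and has finite multiplicity.

For the converse, fix $\lambda \notin \bulk$ and choose $4\varepsilon \le \dist(\lambda,\Sigma \setminus \{\lambda\})$. Let $f_1,\ldots,f_m$ be an orthonormal basis of $\ker(\bH_\infty-\lambda)$, with $m=0$ if $\lambda \notin \Sigma$. We check~\eqref{eq:hyp} with $g_i=f_i^{(R)}$. These are bounded, since there are finitely many types of balls.

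The types and numberings in a ball of radius $R+\ell$ have the same law in $\Omega$ as in $\Omega_\infty$, up to a factor $1+o(1)$. Given these, each gadget is named after an independent, uniformly random gadget of $X$ of its type. We may therefore compute in $\Omega_\infty$, with the names as labels. Split a function $f$ of radius $R$ into its average $f_0$ over the names and the remainder $f-f_0$. Rerooting preserves this orthogonal splitting. The spectral theorem gives~\eqref{eq:hyp} for $f_0$, since $\inner{f_i}{f_0}=\inner{g_i}{f}$. Lemma~\ref{lem:labels} gives it for $f-f_0$.

Proposition~\ref{prop:key} with $m=0$ now shows that, with high probability, there are no eigenvalues outside any given neighborhood of $\Sigma$. This proves the Hausdorff convergence.

At an outlier, it follows that for each $\theta \le \varepsilon$ we have $\cN(\lambda,2\varepsilon)=\cN(\lambda,\theta/2) \ge m$ with high probability. By Proposition~\ref{prop:key}, the probability that this number exceeds $m$ is at most $O(\theta^2)+o(1)$. Letting $\theta \to 0$ gives the multiplicity.

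Finally, as $n \to \infty$ and then $R \to \infty$, the vectors $v_i$ become orthonormal, and $\|(1-\Pi)v_i\| \le \|(H-\lambda)v_i\|/2\varepsilon \to 0$. Since $\Pi$ has rank $m$, the last claim follows.
\end{pf}

\section{General Degree Distributions and Small Worlds}

Our theorems reduce questions about random networks to calculations on trees. We carry out three of them.

We will twice use an argument of Haagerup~\cite{haagerup}. Suppose that the entries of a matrix on a tree are weights of non-backtracking paths of length $r$. Suppose also that for each vertex $v$ and each $0 \le i \le r$, the squared weights of the paths whose $i$th vertex is $v$ sum to at most $b$. Then
\begin{equation}
\label{eq:haagerup}
\text{the norm of the matrix is at most } (r+1)\sqrt{b} \, .
\end{equation}
To see this, root the tree, and sort the paths by the position $i$ of their vertex nearest to the root. For each $i$, that vertex is determined by either end of the path. So we obtain a direct sum of blocks, each of Frobenius norm at most $\sqrt{b}$.

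We begin with the random walk matrix $Q$. For regular graphs the following is Friedman's theorem.

\begin{corollary}
Consider the configuration model with degrees in a fixed finite set, each with a positive limiting frequency. Let $d_0 \ge 3$ be the smallest degree. Then the second largest and the smallest eigenvalues of $Q$ converge in probability to $2\sqrt{d_0-1}/d_0$ and $-2\sqrt{d_0-1}/d_0$.
\end{corollary}

\begin{pf}
Take the $n$ half-edges as sites. Let $J$ be the projection that averages over the half-edges at each vertex. Then $Q$ is similar to the restriction of $JMJ$ to the range of $J$. The $d_0$-regular tree shows that both claimed limits lie in $\bulk$. It remains to exclude eigenvalues beyond them, other than the simple eigenvalue $1$.

Let $\Theta$ have entry $(d-1)^{-1/2}$ between distinct half-edges at a vertex of degree $d$, and zero elsewhere. Then $M\Theta$ is a weighted non-backtracking matrix. Its squared entries are doubly stochastic, so~\eqref{eq:haagerup} gives $\|(M\Theta)^r\| \le (r+1)\sqrt{\Delta}$ on every tree. Hence for $|s|<1$, zero is not in the bulk of the local operator $H_s=M-s\Theta$.

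We now find the kernel of its rerooting operator. Consider the functions that depend only on the root's own side of its link. On these, $\Theta M$ acts by summing over the $d-1$ independent branches behind the root and dividing by $\sqrt{d-1}$. This action $U$ is an isometry on the functions of mean zero. It multiplies means by $\mu=\Exp\sqrt{d-1}>1$. Therefore
\[
\chi = 1+\sum_{j \ge 0} \mu^{-j-1} U^j (U1-\mu)
\]
has mean one and satisfies $U\chi=\mu\chi$.

Let $f$ be in the kernel, so that $f=sM\Theta f$. Then $\inner{g}{f}=s^j\inner{(\Theta M)^j g}{f}$ for all $g$ and $j$. If $g$ has radius $R$, then $(\Theta M)^R g$ depends only on the root's side. It is thus a multiple of $\chi$ plus a function of mean zero. Letting $j \to \infty$, we see that $\inner{\chi}{f}=0$ forces $\inner{g}{f}=0$, and hence $f=0$. Since $\inner{\chi}{f}=s\mu\inner{\chi}{f}$, the kernel is trivial unless $s=1/\mu$, where its dimension is at most one.

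By Theorem~\ref{thm:finite}, with high probability $H_s$ has no eigenvalue in some fixed interval around zero if $s \ne 1/\mu$, and has at most one if $s=1/\mu$. The eigenvalues are Lipschitz in $s$, and $H_0=M$ has $n/2$ negative ones. By compactness, for each fixed $0<s<1$, with high probability $M-s\Theta$ has at most $n/2+1$ negative eigenvalues and $-M-s\Theta$ has exactly $n/2$.

Put $b=\sqrt{d_0-1}$ and $\Theta'=bJ-b^{-1}(1-J)$. At a vertex of degree $d$, the matrix $\Theta$ equals $\sqrt{d-1}$ on the range of $J$ and $-1/\sqrt{d-1}$ on its kernel. So $\Theta \succeq \Theta'$, and the counts above are upper bounds for $\pm M-s\Theta'$. Take $1/b<s<1$. Each eigenvalue $t \in (-1,1)$ of $Q$ gives an invariant plane, on which
\[
M-s\Theta' = \begin{pmatrix} t-sb & \sqrt{1-t^2} \\ \sqrt{1-t^2} & -t+s/b \end{pmatrix} \, .
\]
The trace is negative, and the determinant is $ts(b+1/b)-1-s^2$. Compared with $M$, this block has one extra negative eigenvalue if
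\[
t > t_s = \frac{1+s^2}{s(b+1/b)} \, ,
\]
and none otherwise. Each eigenvalue $t=1$ also gives one extra. On the rest of the space $M$ commutes with $J$, and no sign changes.

Hence $Q$ has at most one eigenvalue above $t_s$. The same argument for $-M$ shows that it has none below $-t_s$. Finally, $t_s \to 2\sqrt{d_0-1}/d_0$ as $s \to 1$.
\end{pf}

Next we plant two communities. Fix a degree distribution $a_k$ on $\{1,\ldots,\Delta\}$ and a number $|\nu|<1$. Each vertex has a label $\sigma=\pm1$, and each of its half-edges points either to its own group or to the other. We assume that the vertex types have the limiting frequencies given by independent choices: a uniform label, a degree drawn from $a_k$, and half-edges that point to their own group with probability $(1+\nu)/2$.

The limit is a branching process with mean offspring $\tc=\sum_k k(k-1)a_k/\sum_k k a_k$. Given the unlabeled tree, $\Exp\,\sigma_u\sigma_v=\nu^{\dist(u,v)}$. We place the vector $\sigma$ on the first half-edge of each vertex. Call a local operator \emph{blind} if the blocks of its background matrices at each vertex depend only on the degree.

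\begin{corollary}
There is a blind local operator with an outlier whose projection satisfies $\lim \|\Pi\sigma\|/\|\sigma\|>0$ in probability if and only if $\tc\nu^2>1$.
\end{corollary}

\begin{pf}
By Theorem~\ref{thm:finite}, an operator has such an outlier exactly when the spectral measure of $\sigma$ under $\bH_\infty$ is not supported in $\bulk$. We normalize $\sigma$ to have norm one.

Suppose that $\tc\nu^2 \le 1$. Then the sum of $\nu^{2\dist(o,v)}$ over the vertices within distance $r$ has expectation $O(r+1)$. For any blind operator and any real polynomial $g$, Cauchy--Schwarz gives
\[
\inner{\sigma}{g(\bH_\infty)^{2j}\sigma} = \Exp \sum_v g(H_T)^{2j}(o,v) \, \nu^{\dist(o,v)}
\le O(\sqrt{j}) \, \sup_{\bulk} |g|^{2j} \, .
\]
Letting $j \to \infty$ shows that $|g|$ is no larger on the support of the spectral measure than its maximum on $\bulk$. Since $g$ is arbitrary, the support lies in $\bulk$.

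Suppose that $\tc\nu^2>1$. We use a truncated form of the matrix of~\cite{massoulie}, with paths of constant length $r$. Call a vertex \emph{tame} if it starts at most $\kappa\tc^{\,j}$ non-backtracking paths of length $j$, for every $j \le r$. Let $H_{uv}$ count the non-backtracking paths of length $r$ from $u$ to $v$ whose vertices are all tame.

This is a blind local operator. Indeed, the diagonal matrices that count paths from each half-edge are obtained recursively, by conjugating with $M$ and with the cyclic shifts of the half-edges at each vertex, and adding. They take finitely many values, so the indicator of tameness is a polynomial in them. By~\eqref{eq:haagerup}, $\|H_T\| \le (r+1)\kappa\,\tc^{\,r/2}$ on every tree.

The expected number of paths of length $r$ from the root is at least $\tc^{\,r-1}$. Given such a path, at most $\Delta(r+1)$ independent branching processes hang from it. So the expected number of vertices at distance $j$ from any of its vertices is at most $Cr\tc^{\,j}$. Take $\kappa$ to be a large constant times $r^3$. By Markov's inequality and a union bound, the whole path is then tame with probability at least $1/2$. Thus
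\[
|\inner{\sigma}{\bH_\infty\sigma}| \ge \tfrac12 |\nu|^r \tc^{\,r-1} \, .
\]
For large $r$ this exceeds $(r+1)\kappa\,\tc^{\,r/2}$, so the spectral measure is not supported in $\bulk$.
\end{pf}

Our last example has a connected background, full of short loops, and is not of finite type.

\begin{corollary}
Add a uniformly random perfect matching to the torus $(\ZZ/L\ZZ)^D$, with $L$ even and $D$ fixed. As $L \to \infty$, the second largest adjacency eigenvalue converges in probability to the spectral radius $\rho$ of the standard Cayley graph of the free product $\ZZ^D * \ZZ/2\ZZ$.
\end{corollary}

\begin{pf}
Here $H=A+M$, where $A$ is the adjacency matrix of the torus. Every $T$ is isomorphic to the same tree of tori. Cut each torus into a box along $D$ independent random hyperplanes, one in each direction. What remains is a subgraph of the Cayley graph of the free product, and its expected adjacency matrix is $(1-1/L)A+M$. Hence $\|H_T\| \le \rho+2D/L$. Also $\rho<2D+1$, because the free product is not amenable~\cite{kesten}.

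The names on $T$ amount to an independent uniform translation of each torus. So Lemma~\ref{lem:labels}, with the tori as gadgets, applies to all functions of mean zero, while $\bH 1=2D+1$. It follows that for each fixed $\lambda>\rho$ and small $\varepsilon$, \eqref{eq:hyp} holds with $m=0$, except at $\lambda=2D+1$, where it holds with $m=1$ and $g_1=1$.

As in the proof of Theorem~\ref{thm:finite}, Proposition~\ref{prop:key} then shows that only one eigenvalue exceeds $\rho+o(1)$. Conversely, with high probability the network contains any fixed ball of the Cayley graph, so it has an eigenvalue tending to $\rho$.
\end{pf}

\section{Conclusion}

We have shown that a random matching creates no eigenvalues beyond those visible on the unfolded network, whatever graph of bounded degree it is added to. For networks of finite type, the outlying eigenvectors are exactly the local functions that one constructs on the tree. The style of argument in~\cite{redemption} therefore gives the right answer for every symmetric local operator on these networks.

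Our results have three limitations. They require bounded degrees, and they give no rate of convergence. They also concern self-adjoint operators. For a non-normal operator such as the non-backtracking matrix $B$, they describe the singular values of $B-z$, which are sensitive to the worst tree, whereas the bulk radius found in~\cite{blm} is governed by the average branching ratio. It would be interesting to know which other non-normal local operators are protected from rare neighborhoods in this way.

\end{document}
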